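\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\renewcommand{\theenumi}{\roman{enumi}}

\begin{document}

\title{How much mass error can nested high-gain observers absorb? A sharp margin for a multi-rotor with real observer poles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the multi-rotor controller of Boss, Srivastava, and Khalil, in which one extended high-gain observer (EHGO) generates the attitude reference and a second EHGO differentiates it. A mass error or an attitude-dependent force closes a fast loop through both observers, and raising the observer gain does not weaken this loop. We determine its margin, assuming known inertia, real observer poles, and a linear actuator lag on the time-scale of the observers. Below the margin, with suitably limited commands, the nonlinear closed loop recovers the ideal states and inputs along smooth feasible trajectories. This holds for small initial deviations of the vehicle and arbitrary bounded initial estimates. Above the margin, hover is unstable for every sufficiently high gain. Every ratio of nominal to true mass below $1+\sec^7(\pi/7)\approx3.075$ is tolerated for all such poles and lags, and this constant cannot be improved. The corresponding constant for a single observer is $5$.
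\end{abstract}

\section{Introduction}
A delivery multi-rotor changes its mass at every stop. Its rotors become more effective near a landing deck, and its drag depends on its orientation. One would like a single controller to handle these effects without identifying them.

Boss, Srivastava, and Khalil \cite{bsk} proposed such a controller for landing on a vehicle with unknown motion. A translational EHGO estimates the unmodeled force, and this estimate determines the attitude reference. A rotational EHGO, with the same small parameter $\epsilon$, treats the second derivative of that reference as a disturbance. We call this arrangement \emph{nested}.

The analysis in \cite{bsk} takes the derivative of the translational disturbance to depend only on time and the translational error. A mass error is not of this kind, since the unmodeled force turns with the vehicle. Tilting changes the force estimate, hence the attitude reference, hence the torque that tilts the vehicle. We ask how large an error this loop can withstand.

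For a single observer and a matched uncertainty, the answer is well understood. Freidovich and Khalil \cite{fk} prove performance recovery under a small-gain condition, which confines the ratio $k$ of true to nominal input gain to a subset of $(0,2)$. Disturbance observers are treated in \cite{bs,sj}. Chen, Huang, and Zhao \cite{chz} give a necessary and sufficient Hurwitz condition for a constant gain error and an unsaturated input. For a double integrator and a triple observer pole it reads $0<k<9$. These results do not cover an observer whose measurement contains the estimate of another, equally fast, observer.

Underactuated systems have been handled with EHGOs by separating several time-scales \cite{lmk}. For multi-rotors, related cascades have been studied through linear models, simulation, and flight tests \cite{smeur,tal,rota}. Recently, Dao, Le, and Nguyen \cite{dao} tuned a sampled cascade whose observers, as in \cite{bsk}, receive the measured attitude and a simulated rotor response. We know of no exact margin for the nested loop, and of no nonlinear recovery theorem that reaches it.

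We assume known inertia, noise-free measurements, and an actuator time constant proportional to $\epsilon$. Our contributions are the following:
\begin{itemize}
\item We identify the boundary layer of the nested design. Its variables are the \emph{second derivatives} of thrust and attitude, and its loop contains the product of the two observer filters.
\item For real observer poles we obtain two margins. The slope of the axial force with respect to thrust must be below a single-observer margin $k_1$. The ratio of axial force to thrust must be below a new margin $k_2$.
\item Below these margins we prove nonlinear recovery of states and inputs near any smooth feasible motion with zero attitude error. We use a linear actuator lag and a modified guard against peaking. Large attitude errors are covered under a stricter bound on the mass error.
\item Above either margin, we show that hover is unstable for all small $\epsilon$, also for the unmodified design of \cite{bsk}. The least possible value of $k_2$ is $1+\sec^7(\pi/7)$.
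\end{itemize}

Sections \ref{sec:dyn} and \ref{sec:ctl} describe the plant and the controller. Section \ref{sec:stab} contains the analysis, Section \ref{sec:ex} gives examples, and Section \ref{sec:end} concludes. Two general lemmas are proved in the Appendix.

\section{System Dynamics}\label{sec:dyn}

\subsection{Rotational Dynamics}
Let $\theta=[\phi\ \vartheta\ \psi]^\top$ collect roll, pitch, and yaw, and let $p$ be the position. Then
\begin{equation}\label{eq:rot}
\ddot\theta=f(\theta,\dot\theta)+G(\theta)\tau+d_\theta(t,p,\dot p,\theta,\dot\theta),
\end{equation}
where $\tau$ is the torque and $d_\theta$ is unknown. The rigid-body terms $f$ and $G$ are known. For $|\vartheta|<\pi/2$ they are smooth, $G$ is invertible, and $f$ is quadratic in $\dot\theta$.

\subsection{Translational Dynamics}
The thrust axis is
\[
n(\theta)=R_z(\psi)[\cos\phi\sin\vartheta\ \ {-\sin\phi}\ \ \cos\phi\cos\vartheta]^\top ,
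\]
where $R_z$ is the rotation about the downward vertical $e_z$. With $u$ the thrust divided by the nominal mass,
\begin{equation}\label{eq:tr}
\ddot p=ge_z+d(t,p,\dot p)-Tn(\theta),\qquad T=ku+c .
\end{equation}
The vector $d$ and the scalars $k(t,p,\dot p,\theta)$ and $c(t,p,\dot p,\theta)$ are unknown. For a pure mass error, $c=0$ and $k$ is the nominal mass divided by the true mass. A height-dependent $k$ models the ground effect. Linear rotor drag splits between $d$ and $c$, as do the aerodynamic forces considered in \cite{pucci}. We write
\[
w=(T-u)n
\]
for the unmodeled axial force.

\subsection{Reference and Actuator Dynamics}
The measured signals are $p$, $\theta$, and the reference position $p_r$. The tracking error is $\rho=p-p_r$.

\begin{assumption}[Regularity]\label{as:reg}
The reference is $C^5$, with bounded derivatives of orders one to five. The functions $d,d_\theta,k,c$ are $C^3$. They and their partial derivatives up to order three are bounded, uniformly in $t$, wherever $(\rho,\dot p,\theta,\dot\theta)$ is bounded.
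\end{assumption}

As in \cite{bsk}, the actuators share the time-scale of the observers. For a fixed $\mu\ge0$,
\begin{equation}\label{eq:act}
\mu\epsilon\dot u=u_d-u,\qquad \mu\epsilon\dot\tau=\tau_d-\tau .
\end{equation}
The case $\mu=0$ is that of ideal actuators. The controller runs a copy of \eqref{eq:act} with state $(\hat u,\hat\tau)$.

\section{Control Design}\label{sec:ctl}
For a stable proper transfer function $H$, let $H[a]$ be the output of $H(\epsilon s)$ with input $a$, including a decaying initial response. Put $A(s)=1/(1+\mu s)$.

\subsection{Extended High-Gain Observers}
The reference observer of \cite{bsk} provides estimates $\hat a$ and $\hat\jmath$. These equal $\ddot p_r$ and $p_r^{(3)}$ passed through such filters with $H(0)=1$, and we use nothing else about them.

Given a measurement $x$ and a known input $b$, an EHGO is
\begin{equation*}
\begin{split}
\dot{\hat x}_1&=\hat x_2+\alpha_1(x-\hat x_1)/\epsilon,\\
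\dot{\hat x}_2&=\hat x_3+b+\alpha_2(x-\hat x_1)/\epsilon^2,\\
\dot{\hat x}_3&=\alpha_3(x-\hat x_1)/\epsilon^3 .
\end{split}
\end{equation*}
The translational EHGO has $x=\rho$, $b=ge_z-\hat un-\hat a$, and state $(\hat\rho_1,\hat\rho_2,\hat\sigma)$. The rotational EHGO has $x=\xi:=\theta-\theta_r$, $b=\hat f+G\hat\tau$, and state $(\hat\xi_1,\hat\xi_2,\hat\varsigma)$. Here $\hat f$ is any bounded Lipschitz function of
\begin{equation}\label{eq:args}
(\theta,\hat\xi_2,\hat\rho_1,\hat\rho_2,\hat\sigma,\hat u,\hat a,\hat\jmath),
\end{equation}
for example the estimate of $f$ in \cite{bsk} with its arguments limited.

The two observers may have different coefficients. Let $P_1$ and $P_2$ be their Hurwitz polynomials $(s^3+\alpha_1s^2+\alpha_2s+\alpha_3)/\alpha_3$, and let $Q_i=1/P_i$. Denote their total disturbances $\ddot x-b$ by $\sigma$ and $\varsigma$.

Wherever $x$ is $C^2$, the triple $((x-\hat x_1)/\epsilon^2,(\dot x-\hat x_2)/\epsilon,\hat x_3)$ is the state of a stable filter driven by $\ddot x-b$. In particular, $\hat\sigma=Q_1[\sigma]$, $\hat\varsigma=Q_2[\varsigma]$, and for gains $\gamma_i,\beta_i>0$,
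\begin{equation}\label{eq:filt}
\begin{split}
\gamma_1\hat\rho_1+\gamma_2\hat\rho_2+\hat\sigma&=\gamma_1\rho+\gamma_2\dot\rho+\tilde Q_1[\sigma],\\
\beta_1\hat\xi_1+\beta_2\hat\xi_2+\hat\varsigma&=\beta_1\xi+\beta_2\dot\xi+\tilde Q_2[\varsigma].
\end{split}
\end{equation}
Each $\tilde Q_i$ is strictly proper with denominator $P_i$, and its numerator coefficients differ from those of $Q_i$ by $O(\epsilon)$.

\subsection{Output Feedback Control}
For a vector $F$ with $F_z>0$, let $\Theta(F)$ be the attitude with zero yaw, $|\phi|,|\vartheta|<\pi/2$, and $n(\Theta(F))=F/\norm F$. Put $\Lambda(F)=(\norm F,\Theta(F))$. The control law is
\begin{equation}\label{eq:law}
\begin{split}
F&=ge_z+\gamma_1\hat\rho_1+\gamma_2\hat\rho_2+\hat\sigma-\hat a,\\
u_d&=U(F,n),\quad \theta_r=\Theta(F_x,F_y,\max\{F_z,f_-\}),\\
G\tau_d&=-\beta_1\sat\hat\xi_1-\beta_2\sat\hat\xi_2-\sat\hat\varsigma-\hat f .
\end{split}
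\end{equation}
Here $f_->0$, and $\sat$ clips each component at a fixed level. The function $U(F,n)$ is $\norm{F-\min\{0,n^\top F\}n}$ clipped to an interval $[u_-,u_+]$ with $u_-\ge0$. When these guards are inactive, $(u_d,\theta_r)=\Lambda(F)$, as in \cite{bsk}.

\begin{remark}[Relation to the Original Design]\label{rm:orig}
We guard against translational peaking through $U$ and $f_-$, whereas \cite{bsk} saturates each estimate. Also, the lag in \cite{bsk} acts on the rotor speeds $\omega_i$, and a desired squared speed $s_i$ is commanded as $\sqrt{s_i}$. This has the linearization \eqref{eq:act}. Commanding $(\hat\omega_i+s_i/\hat\omega_i)/2$ instead, with $\hat\omega_i$ the simulated speed, yields \eqref{eq:act} exactly if $\hat\omega_i(0)=\omega_i(0)>0$ and $s_i>0$. Theorem \ref{th:rec} concerns \eqref{eq:act} and \eqref{eq:law}. The eigenvalue statements of Theorem \ref{th:hover} apply to both designs.
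\end{remark}

\section{Stability Analysis}\label{sec:stab}

\subsection{Reduced Motions and Domain of Operation}
Define the required force $F_0=ge_z+d-\ddot p_r+\gamma_1\rho+\gamma_2\dot\rho$. Then \eqref{eq:tr} reads
\begin{equation}\label{eq:rho}
\ddot\rho+\gamma_2\dot\rho+\gamma_1\rho=F_0-w-un .
\end{equation}
Exact estimates would give $F=F_0-w$. We therefore put
\[
\Gamma(t,p,\dot p,u,\theta)=(u,\theta)-\Lambda(F_0-w).
\]
A \emph{reduced motion} is a solution $(p^\circ,\theta^\circ,u^\circ,\tau^\circ)$ of \eqref{eq:rot} and \eqref{eq:tr} on $[0,\infty)$ along which
\begin{equation}\label{eq:red}
\Gamma=(0,\xi^\circ),\qquad \ddot\xi^\circ+\beta_2\dot\xi^\circ+\beta_1\xi^\circ=0 .
\end{equation}
A superscript $\circ$ denotes evaluation along this motion, with every estimate replaced by the quantity it estimates. Thus $F^\circ=F_0^\circ-w^\circ$, $\theta_r^\circ=\theta^\circ-\xi^\circ$, $\sigma^\circ=d^\circ-w^\circ$, and $\varsigma^\circ=f^\circ+d_\theta^\circ-\hat f^\circ-\ddot\theta_r^\circ$.

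\begin{assumption}[Feasibility]\label{as:feas}
The signals $\rho^\circ,\dot\rho^\circ$ are bounded, and so are $u^\circ,\theta^\circ$ and their first three derivatives. With a margin uniform in time,
\[
|\phi^\circ|,|\vartheta^\circ|<\tfrac\pi2,\ \ u_-<u^\circ<u_+,\ \ F_z^\circ>f_-,\ \ n^{\circ\top}F^\circ>0,
\]
and $\xi^\circ,\dot\xi^\circ,\varsigma^\circ$ lie inside the saturation level.
\end{assumption}

Along such a motion the right side of \eqref{eq:rho} is $u^\circ(n(\theta^\circ-\xi^\circ)-n(\theta^\circ))$, so $\rho^\circ\to0$ exponentially.

We call the motion \emph{aligned} if $\xi^\circ\equiv0$. To construct one, take any solution of $\ddot\rho^\circ+\gamma_2\dot\rho^\circ+\gamma_1\rho^\circ=0$ and set $\theta^\circ=\Theta(F_0^\circ)$ and $u^\circ=(\norm{F_0^\circ}-c^\circ)/k^\circ$, provided $F_{0z}^\circ$ and $u^\circ$ are positive.

\subsection{The Boundary Layer}
Let $P=\prod_{i=1}^N(1+\ell_is)$ with $\ell_i>0$ and $N\ge3$. Let $\kappa(P)$ be the value of $|P(i\omega)|$ where the phase equals $\pi$. Both modulus and phase increase with $\omega$. By the Nyquist criterion, $P+\kappa$ is Hurwitz for $-1<\kappa<\kappa(P)$ and has a root with positive real part for $\kappa>\kappa(P)$.

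When $P_1$ and $P_2$ have real roots, define
\begin{equation}\label{eq:marg}
\begin{split}
k_1&=1+\kappa\big((1+\mu s)P_1\big),\\
k_2&=1+\kappa\big((1+\mu s)P_1P_2\big).
\end{split}
\end{equation}
We consider two alternative conditions on a reduced motion.
\begin{itemize}
\item[(A)] The motion is aligned, $k^\circ(t)$ stays in a compact subset of $(0,k_1)$, and the ratio $r^\circ(t)=T^\circ/u^\circ$ stays in a compact subset of $(0,k_2)$.
\item[(B)] The gain $k$ is constant, $c=0$, and
\[
|k-1|\sup\nolimits_t\max\{1,\cos\phi^\circ/\cos\phi_r^\circ\}<1 .
\]
\end{itemize}
For a pure mass error $r^\circ=k$, and the bounds in (A) read $0<k<\min\{k_1,k_2\}$.

The proof of Theorem \ref{th:rec} will show that the boundary layer is governed by the $4\times4$ matrices
\[
M(t)=\Lambda'(F^\circ)\Big(\frac{\partial w}{\partial(u,\theta)}\Big)^{\!\circ},\quad
L=AQ_1\diag(1,Q_2I_3).
\]
Let $\mathcal H$ be the set of nondecreasing $1$-Lipschitz functions on $\mathbb R$ that vanish at zero.

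\begin{lemma}[Stability of the Boundary Layer]\label{lem:bl}
Let $P_1,P_2$ have real roots, and let Assumptions \ref{as:reg} and \ref{as:feas} and either (A) or (B) hold. For frozen $t$, consider the scalar and four-dimensional loops
\[
y=-AQ_1[(k^\circ(t)-1)h(y)],\qquad y=-L[M(t)h(y)],
\]
where $h$ acts componentwise by functions in $\mathcal H$. In the fast time both loops are globally exponentially stable, uniformly in $t$ and $h$. Moreover, $(I+M(t))^{-1}$ is bounded.
\end{lemma}

\begin{proof}
Since $k_1>2$, Lemma \ref{lem:lags} in the Appendix covers the scalar loop in both cases. We omit the superscripts below.

Under (A), $F=un$. The map $\Theta$ is homogeneous of degree zero, so $\Theta'(F)n=0$. Also $\Theta(n(\theta))=\theta$ when $\psi=0$. Since $\partial w/\partial u=(k-1)n$ and $\partial w/\partial\theta=(T-u)n'+n\,\partial T/\partial\theta$,
\[
M=\begin{bmatrix}k-1&*&*\\0&(r-1)I_2&*\\0&0&0\end{bmatrix},
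\]
with bounded entries. The loop is thus a globally Lipschitz cascade of four scalar loops. Each is uniformly globally exponentially stable by Lemma \ref{lem:lags}, and hence so is the cascade.

Under (B), the vectors $n$, $\partial n/\partial\phi$, $\partial n/\partial\vartheta$ are orthogonal with lengths $1,1,\cos\phi$. Let $D=\diag(1,u,u\cos\phi,D_4)$. The leading $3\times3$ block of $DMD^{-1}$ is
\[
(k-1)\diag(1,1,\cos\phi/\cos\phi_r)
\]
times an orthogonal matrix. Its last row is zero and its last column is $O(1/D_4)$. For a large constant $D_4$ we get $\sup_t\norm{DMD^{-1}}<1$. Now $D$ commutes with $L$, $\norm L_\infty=1$, and $\norm{Dh(y)}\le\norm{Dy}$. The bounded real lemma gives the claim.

Finally, take $h(y)=y$. The closed-loop matrices are then bounded and uniformly Hurwitz, and their determinants are a fixed multiple of $\det(I+M)$.
\end{proof}

\subsection{Recovery Under Output Feedback}
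Let $\Delta(t)$ be the distance between $(p,\dot p,\theta,\dot\theta)$ and its value on the reduced motion.

\begin{theorem}[Recovery Below the Margin]\label{th:rec}
Consider \eqref{eq:rot}--\eqref{eq:law}. Let $P_1,P_2$ have real roots, and let Assumptions \ref{as:reg} and \ref{as:feas} and either (A) or (B) hold. There are $\delta_0,C,\lambda>0$, and for each $R>0$ an $\epsilon^*>0$, with the following property. If $\epsilon<\epsilon^*$, $\Delta(0)\le\delta_0$, and the initial observer and actuator states have norm at most $R$, then for all $t\ge0$
\begin{equation}\label{eq:main}
\Delta(t)\le Ce^{-\lambda t}\big(\Delta(0)+\epsilon\ln\tfrac1\epsilon\big)+C\epsilon ,
\end{equation}
and for all $t\ge C\epsilon\ln(1/\epsilon)$
\begin{equation}\label{eq:inp}
|u-u^\circ|+\norm{\tau-\tau^\circ}\le C(\Delta(t)+\epsilon).
\end{equation}
\end{theorem}

\begin{proof}
Fix a small $\delta>0$, and take $\epsilon\le\delta$ with $\ln(1/\epsilon)\ge R$. No constant below depends on $\delta$, $\epsilon$, or $R$. Let $[0,t_1)$ be the maximal interval on which $\Delta<\delta$.

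On this interval $u_d$, $\tau_d$, $\theta_r$, and $\hat f$ are bounded. Hence the solution cannot escape, all estimation errors are bounded by a power of $1/\epsilon$, and
\begin{equation}\label{eq:early}
\Delta(t)\le\Delta(0)+C(t+\epsilon R).
\end{equation}
The remaining estimates hold on $[t_0,t_1)$. We increase $t_0$ finitely many times, each time by $C\epsilon\ln(1/\epsilon)$, so that initial responses and their first two derivatives become $O(\epsilon)$. In particular $u,\tau,\ddot p,\ddot\theta$ are bounded.

Call a signal \emph{slow} if it is bounded and Lipschitz in time, with constants as above. Write $a\simeq b$ if $a-b=O(\epsilon)$. Our filters preserve bounds and commute with differentiation. For slow $a$ and bounded $b$, the convolution formula gives
\begin{equation}\label{eq:comm}
H[ab]\simeq aH[b],\qquad H[a]\simeq H(0)a .
\end{equation}

Since $\sigma=d-w+(\hat u-u)n+\hat a-\ddot p_r$, equations \eqref{eq:filt} and \eqref{eq:law} give
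\begin{equation}\label{eq:F}
F=F_0-\tilde Q_1[w]+E,
\end{equation}
where $E=(\tilde Q_1-1)[d+\hat a-\ddot p_r]+\tilde Q_1[(\hat u-u)n]$. The signals $\hat a-\ddot p_r$ and $(\hat u-u)n$ are $O(\epsilon)$ together with two derivatives. So for $j\le2$, the derivative $E^{(j)}$ is bounded if the total derivative $d^{(j)}$ is bounded, and is $O(\epsilon)$ if $d^{(j)}$ is slow.

\emph{Step 1: The thrust settles.}
The signals $d,F_0,k,c,n$ are slow. Let $y=AQ_1[(k-1)u_d]$, which is bounded. By \eqref{eq:comm} and \eqref{eq:F}, $F\simeq F_0-(y+c)n$. Therefore $u_d=v(t,y)+O(\delta)$, where
\[
v(t,y)=U\big(F_0^\circ-(y+c^\circ)n^\circ,n^\circ\big).
\]
This function is nonincreasing and $1$-Lipschitz in $y$, and uniformly Lipschitz in $t$. It equals $u^\circ$ at the slow signal $y^\circ=(k^\circ-1)u^\circ$.

Thus $y-y^\circ$ obeys the scalar loop of Lemma \ref{lem:bl}, with slowly varying data and an $O(\delta)$ input. Lemma \ref{lem:slow} gives $y=y^\circ+O(\delta)$. Hence $u=u^\circ+O(\delta)$ and $F=F^\circ+O(\delta)$. For small $\delta$ the translational guards are inactive, so $(u_d,\theta_r)=\Lambda(F)$. The differential equations then show that $u$ and $F$ are $C^2$.

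\emph{Step 2: The reference has two bounded derivatives.}
Put $\nu=F/\norm F$. Differentiating $u=A[\norm F]$ and \eqref{eq:F} $j$ times gives
\begin{equation*}
\begin{split}
u^{(j)}&=A[\nu^\top F^{(j)}+O(1)],\\
F^{(j)}&=-\tilde Q_1[(k-1)nu^{(j)}+O(1)]+O(1).
\end{split}
\end{equation*}
This holds for $j=1$ because $\ddot p$ and $\dot\theta$ are bounded. It holds for $j=2$ once $\dot u$ and $\dot F$ are bounded, since then $p^{(3)}$ is bounded, as is $\ddot\theta$.

The matrix of this linear system is within $O(\delta)$ of a slow matrix with characteristic polynomial proportional to
\[
P_1^2\big((1+\mu s)P_1+M_{11}\big),\quad M_{11}=(k^\circ-1)\nu^{\circ\top}n^\circ .
\]
As $0<\nu^{\circ\top}n^\circ\le1$, the entry $M_{11}$ stays in a compact subset of $(-1,k_1-1)$. Lemma \ref{lem:slow}, applied for $j=1$ and then $j=2$, bounds $\dot u,\dot F,\ddot u,\ddot F$.

Consequently $\ddot w$, $\ddot\theta_r$, and $p^{(4)}$ are bounded, while $\ddot d$ and $\ddot F_0$ are slow. By \eqref{eq:comm}, the relations $F\simeq F_0-w$ and $u\simeq u_d$ hold together with their first derivatives. Along the solution, therefore,
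\begin{equation}\label{eq:Gam}
\Gamma\simeq(0,\xi),\qquad \tfrac{d}{dt}\Gamma\simeq(0,\dot\xi).
\end{equation}
The first component of $\Gamma$ has $u$-derivative $1+M_{11}+O(\delta)$, which is bounded away from zero. Comparing \eqref{eq:Gam} with \eqref{eq:red} shows in turn that $u$, $\ddot p$, and $\dot u$ are within $C(\Delta+\epsilon)$ of their reduced values.

\emph{Step 3: The torque settles.}
Write $a\approx b$ if $a-b\simeq e$ for some slow $e$ with $\norm{e(t)}\le C(\Delta(t)+\epsilon)$. Filters and slow factors preserve this relation. By Step 2, each of
\begin{equation}\label{eq:list}
\rho,\ \dot p,\ \ddot p,\ p^{(3)},\ \theta,\ \dot\theta,\ u,\ \dot u,\ F,\ \dot F,\ \xi,\ \dot\xi
\end{equation}
is slow and is $\approx$ its reduced value. The same is true of bounded Lipschitz functions of these signals and $t$.

The signal $\varsigma\simeq f+d_\theta-\hat f-\ddot\theta_r$ is bounded. Hence $\hat\xi_1\simeq\xi$ and $\hat\xi_2\simeq\dot\xi$, and these two estimates are not saturated. Every argument in \eqref{eq:args} is now $\approx$ its slow reduced value, so $\hat f\approx\hat f^\circ$.

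Define the bounded signals
\begin{equation*}
\begin{split}
z&=(\ddot u-\ddot u^\circ,\ \ddot\theta-\ddot\theta^\circ),\\
z_r&=(\ddot u_d-\ddot u^\circ,\ \ddot\theta_r-\ddot\theta_r^\circ),\\
y=(y_u,y_\theta)&=(\ddot u_d-\ddot u^\circ,\ \varsigma^\circ-\hat\varsigma),
\end{split}
\end{equation*}
and the function $h(t,y)=(y_u,\varsigma^\circ-\sat(\varsigma^\circ-y_\theta))$, whose components are in $\mathcal H$. From \eqref{eq:rot}, \eqref{eq:act}, \eqref{eq:law}, and $\hat\varsigma=Q_2[\varsigma]$,
\[
z\approx A[h(t,y)],\qquad y\approx\diag(1,Q_2I_3)[z_r].
\]

Next, $\ddot F\simeq\ddot F_0-Q_1[\ddot w]$. Apart from $\frac{\partial w}{\partial(u,\theta)}(\ddot u,\ddot\theta)$, every term of $\ddot w$ is a Lipschitz function of \eqref{eq:list} and $t$. So is every term of $\frac{d^2}{dt^2}\Lambda(F)$ apart from $\Lambda'(F)\ddot F$. Subtracting the reduced equations gives
\[
z_r\approx-\tilde MQ_1[z],\qquad \tilde M=\Lambda'(F)\frac{\partial w}{\partial(u,\theta)} .
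\]
The matrix $\tilde M$ is slow and equals $M+O(\delta)$. Combining the three relations by \eqref{eq:comm},
\begin{equation}\label{eq:loop}
y\approx-L[\tilde Mh(t,y)].
\end{equation}

We use \eqref{eq:loop} twice. Since $y$ is bounded, it is the second loop of Lemma \ref{lem:bl} with an $O(\delta)$ input. Lemma \ref{lem:slow} gives $y=O(\delta)$. For small $\delta$, $\hat\varsigma$ is then unsaturated and $h(t,y)=y$.

The state $x$ of $L$ now obeys $\epsilon\dot x=S(t)x+e+O(\epsilon)$. Here $S$ is slow and uniformly Hurwitz, and $e$ is slow with $e\approx0$. Lemma \ref{lem:slow}, applied to $x+S^{-1}e$, gives $x\simeq-S^{-1}e$. Hence $y,z,z_r\approx0$.

It follows that $\varsigma\approx\varsigma^\circ$ and $\tau_d\approx\tau^\circ$. By \eqref{eq:comm}, $\hat\varsigma\simeq\varsigma$ and $\tau\simeq\hat\tau\simeq\tau_d$. This proves \eqref{eq:inp} on $[t_0,t_1)$ and gives
\begin{equation}\label{eq:xi}
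\ddot\xi=\varsigma+\hat f+G\hat\tau\simeq-\beta_1\xi-\beta_2\dot\xi .
\end{equation}

\emph{Step 4: The slow errors decay.}
Let $e_\rho$ and $e_\xi$ be the distances of $(\rho,\dot\rho)$ and $(\xi,\dot\xi)$ from their reduced values. By Step 2 and \eqref{eq:xi},
\begin{equation}\label{eq:dec}
e_\xi(t)\le Ce^{-\lambda(t-t_0)}\Delta(t_0)+C\epsilon .
\end{equation}
The Jacobian of $\Gamma$ in $(u,\theta)$ is $I+M+O(\delta)$, and $(I+M)^{-1}$ is bounded. Compare \eqref{eq:Gam} with \eqref{eq:red} again. The first relation bounds the deviation of $(u,\theta)$, hence that of $\ddot p$. The second then bounds the deviation of $\dot\theta$. We obtain
\begin{equation}\label{eq:back}
|u-u^\circ|+\Delta\le C(e_\rho+e_\xi+\epsilon).
\end{equation}

The right side of \eqref{eq:rho} is $\simeq u(n(\theta-\xi)-n(\theta))$. By \eqref{eq:back}, it differs from its reduced value by at most $C(\norm{\xi^\circ}e_\rho+e_\xi+\epsilon)$. As $\norm{\xi^\circ}$ is integrable, Gronwall's inequality shows that $e_\rho$, and then $\Delta$, obey a bound of the form \eqref{eq:dec}.

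Together with \eqref{eq:early}, this is \eqref{eq:main} on $[0,t_1)$. For small $\delta_0$ and $\epsilon$ its right side is below $\delta/2$, so $t_1=\infty$.
\end{proof}

\begin{remark}[Attitude Error]
Some restriction on the attitude error is unavoidable for a mass ratio $k>2$. Indeed, $F_0^\circ=(k-1)u^\circ n^\circ+F^\circ$ and $\norm{F^\circ}=u^\circ$. A reduced motion therefore exists only if the angle between $n^\circ$ and $F_0^\circ$ is at most $\arcsin(1/(k-1))$.
\end{remark}

\subsection{Sharpness of the Margin}
Consider hover, with $p_r$ constant, $d=d_\theta=0$, and constants $k>0$ and $c<g$. Then $u^\circ=(g-c)/k$ and $r=g/u^\circ$. Put
\[
\chi_1=(1+\mu s)P_1+k-1,\quad \chi_2=(1+\mu s)P_1P_2+r-1 .
\]

\begin{theorem}[Stability and Instability of Hover]\label{th:hover}
Let $P_1,P_2$ be Hurwitz and let hover satisfy Assumption \ref{as:feas}. Suppose that $\hat f$ is smooth near hover and vanishes there to second order, as in \cite{bsk}. For all sufficiently small $\epsilon$:
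\begin{enumerate}
\item If $\chi_1$ and $\chi_2$ are Hurwitz, hover is locally exponentially stable.
\item If either has a root with positive real part, hover is unstable, with growth rate of order $1/\epsilon$.
\item If $\chi_2$ has such a root, some solution tends to hover as $t\to-\infty$ and reaches $\norm\tau=\eta$ while $\Delta=O(\epsilon)$. Here $\eta>0$ is independent of $\epsilon$, so \eqref{eq:inp} fails.
\end{enumerate}
For real roots, (ii) applies if $k>k_1$ or $r>k_2$, and (iii) applies if $r>k_2$.
\end{theorem}

\begin{proof}
The errors of the reference observer and of the actuator copy are autonomous and stable, so we set them to zero. The linearization splits into pitch, roll, vertical, and yaw channels. Write $\gamma=\gamma_1+\gamma_2s$ and $\beta=\beta_1+\beta_2s$, and evaluate $A,P_i,\tilde Q_i$ at $\epsilon s$.

In the pitch channel, $s^2\rho_x=-g\vartheta$, $\sigma_x=-(g-u^\circ)\vartheta$, and $\vartheta_r=F_x/u^\circ$. By \eqref{eq:filt}, the pitch error $\xi$ satisfies
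\begin{equation*}
\begin{split}
\xi&=\big(1+(r-1)\tilde Q_1+r\gamma/s^2\big)\vartheta,\\
s^2\vartheta&=-A\big(\beta\xi+\tilde Q_2s^2(\xi-\vartheta)\big).
\end{split}
\end{equation*}
Opened at $\tau_d$, this channel is a cascade with characteristic polynomial $s^4P_1P_2/A$. Its closed-loop polynomial is therefore $P_1P_2/A$ times
\[
s^4(1-A\tilde Q_2)+A(\beta+s^2\tilde Q_2)\big(s^2+(r-1)s^2\tilde Q_1+r\gamma\big),
\]
and has degree $4+\deg\chi_2$.

As $\epsilon\to0$, this polynomial tends to $r(s^2+\beta)(s^2+\gamma)$, which is Hurwitz. After substituting $s=\zeta/\epsilon$ and multiplying by $\epsilon^4$, it tends to $\zeta^4\chi_2(\zeta)$. Thus four roots have stable limits, and $\epsilon$ times the others tend to the roots of $\chi_2$. The roll channel has the same polynomial.

The vertical polynomial is $P_1/A$ times $s^2(1+(k-1)A\tilde Q_1)+kA\gamma$. Its two limits are $k(s^2+\gamma)$ and $\zeta^2\chi_1(\zeta)$. The yaw polynomial $(s^2+A\beta)P_2/A$ is Hurwitz for small $\epsilon$. This proves (i) and (ii).

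For (iii), use the time $t/\epsilon$ and divide the deviations from hover by the following factors:
\[
\begin{array}{c|c|c|c|c}
\rho,\hat\rho_1&\dot\rho,\hat\rho_2&\hat\sigma,u,\theta,\hat\xi_1&\dot\theta,\hat\xi_2&\hat\varsigma,\tau\\\hline
\epsilon^4&\epsilon^3&\epsilon^2&\epsilon&1
\end{array}
\]
On a small fixed ball no guard is active, and the scaled vector field converges in $C^1$ to a linear one. The pitch polynomial of the limit is $\zeta^4\chi_2$. The torque does not vanish identically on the unstable subspace, because the opened pitch channel has no eigenvalue with positive real part. The local strong unstable manifolds converge to this subspace on a fixed ball, which proves (iii).
\end{proof}

\begin{corollary}[Size of the Margins]\label{cor}
Let $P_1$ and $P_2$ have real roots.
\begin{enumerate}
\item Always $k_1\ge5$ and $k_2\ge1+\sec^7(\pi/7)$. The second bound is attained exactly when $P_1=P_2=(1+\mu s)^3$.
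\item If $\mu=0$ and $P_1=P_2$, then $k_2-1\le\frac8{27}(k_1-1)$.
\item Both margins tend to infinity if one time constant of $P_1$ does, all others being fixed.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (i) is the classical secant computation \cite{sontag}. We have $\kappa(P)=\prod\sec\varphi_i$, where the angles $\varphi_i=\arctan(\ell_i\omega)$ sum to $\pi$. Apply the strict convexity of $\ln\sec$ to four and to seven angles, one of which is zero if $\mu=0$.

For (ii), let $m=\alpha_1\alpha_2-\alpha_3$. The phase of $P_1$ is $\pi$ at $\omega^2=\alpha_2$ and $\pi/2$ at $\omega^2=\alpha_3/\alpha_1$. This gives $k_1-1=m/\alpha_3$ and $k_2-1=m^2/(\alpha_1^3\alpha_3)$. Now $m$ is the product of the three pairwise sums of the root magnitudes, so $m\le(2\alpha_1/3)^3$.

For (iii), the other angles sum to more than $\pi/2$. Hence $\omega$ is bounded below, and $\kappa(P)\ge\ell_1\omega\to\infty$.
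\end{proof}

\section{Examples}\label{sec:ex}
The values below follow from \eqref{eq:marg} with $P_1=(1+s)^3$.
\[
\begin{array}{c|c|c|c}
P_2&\mu&k_1&k_2\\\hline
(1+s)^3&0&9&91/27\approx3.37\\
(1+s)^3&1&5&1+\sec^7(\pi/7)\approx3.08\\
(1+s/10)^3&0&9&\approx5.6
\end{array}
\]

Take the second tuning, with the inertia known. An unmodeled extra load gives $k<1$ and satisfies (A) along every feasible aligned motion. Now suppose the controller is tuned with a parcel on board and the parcel is released. Hover is unstable at high gain if the parcel exceeds $2.08$ times the empty mass. The single-observer test would allow four times the empty mass.

Instability does not require a mass error. With $k=1$, the disturbance $-cn(\theta)$ is a bounded smooth function of the state. Under the same tuning it destabilizes hover for $0.675g<c<g$.

For rotor drag $-c_d(I-nn^\top)\dot p$, we have $d=-c_d\dot p$ and $c=-c_dn^\top\dot p$. In a steady climb at speed $V$ this gives $r^\circ=k(1+c_dV/g)$. Drag and mass error thus draw on the same margin in (A).

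The third row shows that a tenfold faster attitude observer restores only part of the margin. A slow pole in $P_1$ enlarges it without bound, by Corollary \ref{cor}, as is known for a single observer \cite{sj,chz}.

\section{Conclusion and Future Directions}\label{sec:end}
In the nested design, an unmodeled axial force passes through both observers before it returns to the attitude. For real observer poles and known inertia we found the resulting margin. We proved nonlinear recovery below it, near aligned motions, and instability of hover above it.

Above the margin we have shown that the torque is not recovered. Saturation may still keep the position error small, and we have not determined whether it does. Two further problems are to extend Theorem \ref{th:rec} to an uncertain inertia matrix and to the square-root rotor command of Remark \ref{rm:orig}.

\section*{Appendix}
Both lemmas are of classical type, and we claim no novelty for them. The first belongs to the literature on Aizerman's problem for chains of lags \cite{trukhan}. We include proofs because we need uniform constants.

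\begin{lemma}[Chain of Lags]\label{lem:lags}
Let $P=\prod_{i=1}^N(1+\ell_is)$ with $\ell_i>0$ and $N\ge3$. The negative feedback loop of $1/P$ and $\kappa h$ is globally exponentially stable, uniformly over $h\in\mathcal H$ and over $\kappa$ in compact subsets of $(-1,\kappa(P))$.
\end{lemma}

\begin{proof}
For $\kappa\le0$, use $\norm{1/P}_\infty=1$ and the bounded real lemma. For $\kappa\ge0$, we find $q>0$ such that
\begin{equation}\label{eq:pop}
\operatorname{Re}\frac{1+iq\omega}{P(i\omega)}\ge-\frac1{\kappa(P)}\quad\text{for all }\omega .
\end{equation}
For $\bar\kappa<\kappa(P)$, the left side then exceeds $-1/\bar\kappa$ by a fixed amount. This persists if $q$ is perturbed to avoid a cancellation. The Popov criterion \cite[Theorem 7.3]{khalil} supplies a Lyapunov function whose quadratic bounds and decay rate are uniform over the sector $[0,\bar\kappa]$.

Put $x=\omega^2$ and write $P(i\omega)=X(x)+i\omega Y(x)=\sqrt Ze^{i\varphi}$, where $Z=\prod(1+\ell_i^2x)$. For $1\le j<N$, let $x_j$ be the point where $\varphi=j\pi/2$. Set
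\begin{gather*}
q=\sum\frac{\ell_i^2}{1+\ell_i^2x_2}\Big/\sum\frac{\ell_i}{1+\ell_i^2x_2},\\
K=X+qxY=\sqrt Z(\cos\varphi+q\omega\sin\varphi).
\end{gather*}
Then \eqref{eq:pop} says that $W=Z+\kappa(P)K$ is nonnegative for $x\ge0$. We have $W(0)>0$ and $W(x_2)=0$, and the choice of $q$ gives $W'(x_2)=0$. In particular $K(x_2)<0$ and $K'(x_2)<0$.

The polynomial $K$ has degree at most $\lceil N/2\rceil$ and changes sign in each of the $\lceil N/2\rceil-1$ intervals $(x_{2j-1},x_{2j})$. So its zeros are all real, and at most two lie to the left of $x_2$. The function $K'/K$ decreases between zeros and is positive at $x_2$. Hence $K'$ has at most one zero to the left of $x_2$. Let $\bar x\le\infty$ be its first zero to the right.

If $K'$ has no zero to the left, then $K''\ge0$ on $(-\infty,\bar x)$. If it has one and $\bar x=\infty$, then $K'''=0$. In the remaining case, $K''$ has a single zero $b$ below $\bar x$. Since $K''$ has only real zeros, $K'''\ge0$ to the left of $b$, and $K''\ge0$ on $[b,\bar x)$.

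As $Z'',Z'''\ge0$, in each case $W$ is concave on an initial segment of $[0,\bar x)$, possibly empty, and convex on the rest. The double zero $x_2$ cannot lie in the concave part, because $W(0)>0$. So $W\ge0$ on the convex part, and then also on the concave part.

If $\bar x<\infty$, then $K$ increases from $\bar x$ to its next zero $x'$, so $W\ge0$ on $[0,x']$. Since $K<0$ for $\pi\le\varphi\le3\pi/2$, the phase at $x'$ exceeds $3\pi/2$. Hence $(1+iq\omega)/P(i\omega)$ is real and negative at some point of $(x_2,x')$, and its modulus there is at most $1/\kappa(P)$. This modulus decreases with $\omega$, because $q\le\max\ell_i$. Thus \eqref{eq:pop} holds at all higher frequencies too.
\end{proof}

\begin{lemma}[Slow Variation]\label{lem:slow}
Let $\Phi(t,x)$ be uniformly Lipschitz in $x$, with $\Phi(t,0)=0$ and
\[
\norm{\Phi(t,x)-\Phi(t',x)}\le C_0|t-t'|(1+\norm x).
\]
Suppose the systems $x'=\Phi(t,x)$ with frozen $t$ are uniformly globally exponentially stable. There are $c_0,C,\lambda>0$ such that, for small $\epsilon$, every solution of $\epsilon\dot x=\Phi(t,x)+e$ with $\norm e\le c_0\norm x+\eta$ satisfies
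\[
\norm{x(t)}\le Ce^{-\lambda(t-t_0)/\epsilon}\norm{x(t_0)}+C(\eta+\epsilon).
\]
\end{lemma}

\begin{proof}
Choose $s_0$ so that every frozen flow reduces the norm by a factor of four in time $s_0$. On $[t,t+\epsilon s_0]$, compare the solution with that of the system frozen at $t$. For $c_0,\epsilon\le1$, Gronwall's inequality bounds the difference by $C_1((c_0+\epsilon)\norm{x(t)}+\eta+\epsilon)$. For small $c_0$ and $\epsilon$,
\[
\norm{x(t+\epsilon s_0)}\le\tfrac12\norm{x(t)}+C_1(\eta+\epsilon).
\]
Iterating gives the bound at the times $t_0+j\epsilon s_0$, and the same comparison covers the times in between.
\end{proof}

\end{document}
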